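# On super-optimal solutions of composite convex problems at the cost of a linear equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with $A$ and $A^*$ are needed to minimize $f(x)+g(Ax)$ under the assumptions of the double smoothing method of Boţ and Hendrich. Let $D$ bound the domain of $f$, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A$, and let $N(\delta)$ be the least $n$ with $D\sigma_n\le n\delta$. We show that $120N(\delta)$ products yield a pair $(x,y)$ with $\|Ax-y\|\le\delta$ for which $f(x)+g(y)$ does not exceed the optimal value. No dual solution is required. For deterministic methods this count is optimal up to an absolute constant under every prescribed decay of the singular values, already for linear equations. We also improve the rates available under strong convexity or smoothness, and we give a variant that uses only the oracles of double smoothing.

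## 1 Introduction

This paper concerns the complexity of the problem
$$(P)\qquad \inf_{x\in\mathcal H}\{f(x)+g(Ax)\}.$$
Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathbb R^m$ is linear and continuous, $f$ is convex with domain in a ball of radius $D$, and $g$ is strongly convex. Write $v(P)$ for the optimal value and $\theta$ for the Fenchel dual objective in minimization form. Extending [7], Boţ and Hendrich [4] regularize $\theta$ twice and apply a fast gradient method. Given a bound $R$ on the norm of a dual solution, they obtain $x,y,p$ with
$$\|Ax-y\|\le 2\epsilon/R,\qquad |f(x)+g(y)-v(P)|=O(\epsilon),\qquad \theta(p)-\inf\theta\le\epsilon \tag{1}$$
in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations, each of which applies $A$ and $A^*$. The count drops to $O(\frac1{\sqrt\epsilon}\ln\frac1\epsilon)$ if $f$ is strongly convex or $g$ is smooth, and to $O(\ln\frac1\epsilon)$ if both hold.

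The logarithms in the first two rates are known to be avoidable [5, 17, 18]. In the general case, $O(\|A\|D/\delta)$ iterations give a residual $\delta$ and an objective error of order $R\delta$, and this order is optimal in terms of $\|A\|$ [13, 15]. Points with no objective excess at all are called *super-optimal* [10]. The level-set approach of Aravkin et al. [1] finds them without a multiplier bound, by solving logarithmically many problems over sublevel sets of the objective. With a fast inner solver this costs $O(\frac{\|A\|D}{\delta}\ln\frac1\delta)$ products. The recent root-finding schemes [6, 19] also pay a logarithmic or a multiplier-dependent factor. In another direction, conjugate gradients profit from decaying singular values on linear systems [2]. Karmarkar, O'Carroll and Sidford [11] exploit such decay for the duality gap of composite games, obtaining the order $\epsilon^{-2/3}$ under a Frobenius norm bound.

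Our main aim is to show that super-optimality costs no more than solving a linear equation. Put
$$N(\delta):=\min\{n\ge1: D\sigma_n\le n\delta\}\le\max\{1,\lceil\|A\|D/\delta\rceil\}.$$
Theorem 5 finds, with at most $120N(\delta)$ products, a pair satisfying
$$\|Ax-y\|\le\delta,\qquad f(x)+g(y)\le v(P),$$
together with a dual certificate. Compared with (1), the objective excess, the logarithm and the assumption of a dual solution all disappear, and $\|A\|$ is replaced by a singular value of high index. Theorem 11 gives a matching lower bound.

Theorem 5 counts only products. Its auxiliary convex problems, which involve $f$, $g$ and stored vectors, are solved exactly. We therefore also give a method that accesses $f$ and $g$ only as [4] does. It reaches an objective excess $\epsilon$ with $O(N(\delta)+(\ln\ln\frac{R\delta}{\epsilon})^2)$ products. For fixed data it needs $O(1/\delta)$ oracle calls in total, even for $\epsilon=e^{-1/\delta}$.

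Section 2 collects facts on duality. Section 3 develops the subspace method and derives improved rates in the three special cases of [4]. Section 4 presents the variant based on double smoothing. Section 5 discusses an inverse problem and a worst-case problem.

## 2 Preliminaries on duality and operator products

We write $\mathcal P_C$ for the projection onto a closed convex set $C$, $\iota_C$ for its indicator function, and $t_+=\max\{t,0\}$. Standard facts of convex analysis can be found in [3]. The singular values $\sigma_1\ge\dots\ge\sigma_m$ are the square roots of the eigenvalues of $AA^*$, and $\sigma_i:=0$ for $i>m$. For $\sigma>0$ let
$$k(\sigma):=\#\{i:\sigma_i>\sigma\}.$$

Our *standing assumptions* are those of [4]. The functions $f$ and $g$ are proper, convex and lower semicontinuous, $\|x\|\le D$ on $\operatorname{dom}f$ for a known $D>0$, $g$ is $\mu$-strongly convex, and $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. We put
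$$F(x,y)=f(x)+g(y),\qquad \Phi(x)=F(x,Ax),$$
$$\theta(p)=f^*(A^*p)+g^*(-p)=\sup_{x,y}\{\langle p,Ax-y\rangle-F(x,y)\}.$$
The sublevel sets of $F$ are weakly compact, and $\theta$ is finite everywhere.

The function $\varphi(r)=\inf\{F(x,y):Ax-y=r\}$ is proper and convex with compact sublevel sets, and $\varphi^*=\theta$. Hence $\theta^*=\varphi$. For a subspace $V\subseteq\mathbb R^m$, Fenchel duality applied to $\theta+\iota_V$ gives
$$\inf_V\theta=-\min_{M(V)}F,\qquad M(V):=\{(x,y)\in\operatorname{dom}F:\ Ax-y\perp V\}. \tag{2}$$
In particular, $(P)$ has a solution $x^*$ and $\inf\theta=-v(P)$. If $\theta$ has a minimizer $p^*$, then
$$F(x,y)-\langle p^*,Ax-y\rangle\ge v(P)\qquad\forall (x,y). \tag{3}$$

**Remark 1.** Suppose that $\|Ax-y\|\le\delta$ and $F(x,y)+\theta(p)\le\epsilon$. If $\|p^*\|\le R$, then (3) gives
$$-R\delta\le F(x,y)-v(P)\le\epsilon,\qquad \theta(p)-\inf\theta\le\epsilon+R\delta.$$
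For $\delta=\epsilon/R$ this contains all of (1).

A *product* is one evaluation of $A$ or $A^*$ at a vector. We store each subspace $V\subseteq\mathbb R^m$ through spanning vectors and their images under $A^*$. The operator $\mathcal P_VA$, its adjoint, the set $M(V)$ and the restriction of $\theta$ to $V$ are then available without further products.

## 3 The subspace approach

### 3.1 Deflation

We fix a threshold $\sigma>0$ and treat it as if it bounded $\|A\|$. Any direction that contradicts this is stored. The alternative between making progress and learning a large component of $A$ is taken from [11].

For $u\in\mathcal H$ and $w\in V^\perp$, the *test of $(u,w)$* uses three products to compute $Au$, $a:=\mathcal P_{V^\perp}Au$, $A^*a$ and $A^*w$. It *fails* if some $q\in\{a,w\}$ satisfies $\|A^*q\|>\sigma\|q\|$. In that case we use two more products to replace $V$ by $V+\operatorname{span}\{q,AA^*q\}$.

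**Proposition 2.** A passed test implies
$$\|a\|\le\sigma\|u\|,\qquad \|A^*w\|\le\sigma\|w\|. \tag{4}$$
In any process in which $V$ only grows, at most $k(\sigma)$ tests fail.

*Proof.* The first claim follows from $\|a\|^2=\langle A^*a,u\rangle\le\sigma\|a\|\|u\|$.

Let $q_1,\dots,q_l$ come from the failed tests. For $i<j$ we have $q_j\perp q_i$ and $q_j\perp AA^*q_i$. Thus both $(q_i)$ and $(A^*q_i)$ are orthogonal families. It follows that $\|A^*q\|>\sigma\|q\|$ for every nonzero $q$ in the $l$-dimensional span of the $q_i$. The Courant–Fischer theorem gives $\sigma_l>\sigma$. ∎

### 3.2 One stage of the method

As in Golub–Kahan bidiagonalization [9], we enlarge finite-dimensional subspaces $U\subseteq\mathcal H$ and $V\subseteq\mathbb R^m$ with $AU\subseteq V$. A *stage* starts from such a pair $(U_0,V_0)$. Its parameters are $\sigma$, a radius $d>0$ and an integer $n\ge1$. With $\gamma:=d\sqrt{2/n}$, it repeats the following steps until $2n$ tests have been passed.

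1. Put $Q(x,y)=(\mathcal P_{U^\perp}x,\ \sigma^{-1}\mathcal P_{V^\perp}y)$ and consider
$$t:=\inf\{F(z):\ z\in M(V),\ \|Qz\|\le\gamma\}. \tag{5}$$
If (5) is feasible, take a minimizer $z$ and set $(u,w)=Qz/\gamma$. Otherwise $t=+\infty$. In this case set $(u,w)=c/\|c\|$, where $c$ is the element of least norm in the closure of $Q(M(V))$.
2. Test $(u,w)$. If the test is passed, record $t$ and, when $t<\infty$, also $z$. Then put $\xi=u+\sigma^{-1}A^*w$ and update
$$U\leftarrow U+\mathbb R\xi,\qquad V\leftarrow V+\operatorname{span}\{a,w,A\xi\}.$$

The output $(\bar x,\bar y)$ is the mean of the points $z$ belonging to the $n$ smallest recorded values. The final subspaces are denoted by $(U_+,V_+)$.

The minimizer in (5) exists by weak compactness. In the infeasible case $M(V)$ is still nonempty and convex, and $\|c\|\ge\gamma$. In both cases $u\perp U$, $w\perp V$ and $\|u\|^2+\|w\|^2\le1$. The inclusion $AU\subseteq V$ is preserved. Each repetition uses five products, the last two after a passed test being $A\xi$ and $A^*A\xi$.

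**Proposition 3.** In Step 1, every $z'\in M(V)$ with $F(z')<t$ satisfies $\langle(u,w),Qz'\rangle\ge\gamma$.

*Proof.* If $t=+\infty$, this follows from $\langle c,Qz'\rangle\ge\|c\|^2$.

Otherwise, for $\lambda\in(0,1]$ the point $z_\lambda=z+\lambda(z'-z)$ belongs to $M(V)$ and has $F(z_\lambda)<t$. Hence $\|Qz_\lambda\|>\gamma\ge\|Qz\|$. Letting $\lambda\downarrow0$ gives $\|Qz\|=\gamma$ and $\langle Qz,Qz'-Qz\rangle\ge0$, which is the claim. ∎

The next result rests on two orthogonality relations. The first shows that at most half of the recorded values are too large. The second shows that the mean of any half of the points has a small residual. No search for the optimal value is therefore needed.

**Proposition 4.** Suppose that some point of $\operatorname{dom}\Phi$ lies within distance $d$ of $U_0$. Then the output is well defined, and $\bar r=A\bar x-\bar y$ satisfies
$$\bar r\perp V_0,\qquad \|\bar r\|\le\frac{2\sigma d}{n}. \tag{6}$$
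Moreover,
$$F(\bar x,\bar y)\le F(x',y')\quad\text{for all }(x',y')\in M(V_+)\text{ with }\operatorname{dist}(x',U_0)\le d. \tag{7}$$

*Proof.* Consider a passed test. Since $w\perp V\supseteq AU$, we have $A^*w\perp U$, and so $\xi\perp U$. The vector $\xi$ is then added to $U$. Consequently, the $2n$ vectors $\xi$ are orthogonal to each other and to $U_0$. By (4), $\|\xi\|\le\|u\|+\|w\|\le\sqrt2$.

Take $z'=(x',y')$ as in (7). Such a point exists by assumption, and it belongs to $M(V)$ throughout the stage. If a recorded value satisfies $t>F(z')$, then $w\in V_+$ and Proposition 3 give
$$\langle\xi,x'\rangle=\langle u,x'\rangle+\sigma^{-1}\langle w,Ax'\rangle=\langle u,x'\rangle+\sigma^{-1}\langle w,y'\rangle\ge\gamma .$$
If there are $l$ such records, Bessel's inequality yields $l\gamma^2/2\le\operatorname{dist}(x',U_0)^2\le d^2$, that is, $l\le n$. The $n$ smallest recorded values are therefore at most $F(z')<\infty$. Convexity of $F$ gives (7).

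For a recorded point $z=(x,y)$, the relations $Ax-y\perp V$ and $AU\subseteq V$ give
$$Ax-y=\mathcal P_{V^\perp}A\mathcal P_{U^\perp}x-\mathcal P_{V^\perp}y=\gamma(a-\sigma w).$$
This vector is orthogonal to the current $V$ and belongs to the updated one. The recorded residuals are thus orthogonal to each other and to $V_0$. By (4), each has norm at most $\sqrt2\gamma\sigma=2\sigma d/\sqrt n$. The mean of $n$ of them has norm at most $2\sigma d/n$. ∎

### 3.3 Constructing a super-optimal solution

**Theorem 5.** Let the standing assumptions hold and let $\delta>0$. There is a deterministic method, with no prior information on $A$, that uses at most $120N(\delta)$ products and returns $(x,y)$ and a stored subspace $V$ such that
$$\|Ax-y\|\le\delta,\qquad f(x)+g(y)\le-\inf_V\theta\le v(P).$$
In particular, for every $\epsilon>0$ a point $p$ with $f(x)+g(y)+\theta(p)\le\epsilon$ can be found without further products.

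*Proof.* For $n=1,2,4,\dots$ run a stage with $U_0=\{0\}$, $V_0=\{0\}$, $d=D$ and $\sigma=n\delta/(2D)$. Abandon it if $n$ tests fail, and stop at the first completed stage. By (6) the residual is at most $\delta$. With $d=D$, inequality (7) covers all of $M(V_+)$, so (2) gives the objective bound.

An attempt costs at most $15n$ products. Write $N=N(\delta)$. If $n\ge2N$, then $\sigma\ge N\delta/D\ge\sigma_N$. Hence $k(\sigma)<N$, and the attempt is completed by Proposition 2. The last $n$ is thus smaller than $4N$, and the total cost is less than $15\cdot8N$. ∎

### 3.4 Improved convergence rates

We now fix any $\sigma>0$ and use the classical idea of restarting. Each stage continues with the subspaces of its predecessor, after $\bar x$ has been added to $U$ and $A\bar x$ to $V$ at the cost of two products. At most $k(\sigma)$ tests fail in the whole run. Stages with parameters $n_i$ therefore cost $O(k(\sigma)+\sum n_i)$ products.

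The following schedule will be used twice. Suppose that a stage turns an error bound $e$ into $\sqrt{Ce}/n$ whenever this number is at most $e$. To pass from $e_0$ to $\tau$, put $\tau_i=\tau\,2^{(3/2)^i-1}$ and take the least $I\ge1$ with $\tau_I\ge e_0$. For $i=I-1,\dots,0$, pass from $\tau_{i+1}$ to $\tau_i$ with
$$n_i=\big\lceil\sqrt{C\tau_{i+1}}/\tau_i\big\rceil=\big\lceil\sqrt{2C/\tau}\;2^{-(3/2)^i/4}\big\rceil .$$
Then
$$\sum n_i=O\big(\sqrt{C/\tau}+\ln\ln(16+e_0/\tau)\big). \tag{8}$$

#### 3.4.1 The case of a strongly convex $f$

Let $f$ be $\rho$-strongly convex, and let a dual solution satisfy $\|p^*\|\le R$ for a known $R>0$. The left-hand side of (3) is minimal at $(x^*,Ax^*)$, so it is at least $v(P)+\frac\rho2\|x-x^*\|^2$.

Assume that $\operatorname{dist}(x^*,U)\le d:=\sqrt{2Re/\rho}$. This holds initially with $e_0=\rho D^2/(2R)$. By Proposition 4, a stage gives
$$F(\bar x,\bar y)\le v(P),\qquad \|\bar r\|\le\sqrt{Ce}/n,\qquad C=8\sigma^2R/\rho.$$
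It follows that $\frac\rho2\|\bar x-x^*\|^2\le R\|\bar r\|$. This restores the assumption with $e$ replaced by $\sqrt{Ce}/n$. By (8), we obtain a super-optimal pair with residual at most $\delta$ after
$$O\Big(k(\sigma)+\sigma\sqrt{\tfrac{R}{\rho\delta}}+\ln\ln\big(16+\tfrac{\rho D^2}{R\delta}\big)\Big) \tag{9}$$
products.

#### 3.4.2 The case of a smooth $g$

Let $g$ be finite with a $\frac1\kappa$-Lipschitz gradient. Then $\theta$ is $\kappa$-strongly convex and has a minimizer $p^*$. We start with $x_0\in\operatorname{dom}f$, $U=\mathbb Rx_0$, $V=\mathbb RAx_0$ and $e_0=\Phi(x_0)+\theta(0)$.

**Proposition 6.** Let $e>0$ and let $x\in U_0$ satisfy $\Phi(x)+\min_{V_0}\theta\le e$. Run a stage with $d=D$ or, if $f$ is $\rho$-strongly convex, with $d=\sqrt{2e/\rho}$. If $e_+:=\frac{8\sigma d}{n}\sqrt{2e/\kappa}\le e$, then
$$\Phi(\bar x)+\min_{V_+}\theta\le e_+.$$

*Proof.* Let $(x',y')$ minimize $F$ over $M(V_+)$. We claim that $\operatorname{dist}(x',U_0)\le d$. For $d=D$ this is clear. In the strongly convex case, $(x,Ax)\in M(V_+)$ and (2) give $\frac\rho2\|x-x'\|^2\le\Phi(x)-F(x',y')\le e$. Thus (7) yields
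$$F(\bar x,\bar y)\le-\min_{V_+}\theta\le v(P).$$

Strong convexity of $\theta$ gives $\operatorname{dist}(p^*,V_0)\le\sqrt{2e/\kappa}$. By (6), $|\langle p^*,\bar r\rangle|\le e_+/4$. With (3) we obtain $\min_{V_+}\theta+v(P)\le e_+/4$.

For the primal error, consider the nonnegative functions
$$\tilde f=f-\langle A^*p^*,\cdot\rangle+f^*(A^*p^*),\qquad \tilde g=g+\langle p^*,\cdot\rangle+g^*(-p^*).$$
They satisfy $\tilde f(\bar x)+\tilde g(\bar y)=F(\bar x,\bar y)-\langle p^*,\bar r\rangle-v(P)\le e_+/4$. Since $\frac\kappa2\|\nabla\tilde g\|^2\le\tilde g$, the descent lemma gives $\tilde g(\bar y+\bar r)\le2\tilde g(\bar y)+\|\bar r\|^2/\kappa$. Hence
$$\Phi(\bar x)-v(P)=\tilde f(\bar x)+\tilde g(A\bar x)\le\frac{e_+}2+\frac{e_+^2}{32e}\le\frac{3e_+}4 .$$
Adding the primal and dual errors completes the proof. ∎

With $d=D$ we may apply (8) with $C=128\sigma^2D^2/\kappa$. A duality gap $\Phi(x)+\theta(p)\le\epsilon$ is therefore reached after
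$$O\Big(k(\sigma)+\frac{\sigma D}{\sqrt{\kappa\epsilon}}+\ln\ln(16+e_0/\epsilon)\Big) \tag{10}$$
products.

#### 3.4.3 The case of a strongly convex $f$ and a smooth $g$

Put $\omega=\sqrt{\rho\kappa}/\sigma$ and apply Proposition 6 with $d=\sqrt{2e/\rho}$ and $n=\lceil32/\omega\rceil$. Then $e_+/e=16/(n\omega)$. If $\omega\le32$, each stage costs $O(1/\omega)$ products apart from failed tests, and it at least halves $e$. If $\omega>32$, then $n=1$ and each stage multiplies $e$ by $16/\omega$. For $\epsilon\le e_0/2$, a duality gap of at most $\epsilon$ is thus reached after
$$O\Big(1+k(\sigma)+\frac{\ln(e_0/\epsilon)}{\ln(1+\sqrt{\rho\kappa}/\sigma)}\Big) \tag{11}$$
products.

The constants in (9)–(11) are absolute. The choice $\sigma=\|A\|$ gives the classical orders, and a smaller $\sigma$ improves them when the singular values decay.

## 4 Solving the problem by double smoothing

In this section $f$ and $g$ are accessed only through the proximal mapping of $f$ and through $\nabla g^*$. As in [4], we assume that a dual solution satisfies $\|p^*\|\le R$ for a known $R>0$. Put
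$$\Lambda(x,q)=f(x)-\langle q,Ax\rangle-g^*(-q),$$
so that $\inf_x\Lambda(x,q)=-\theta(q)$.

### 4.1 A doubly regularized model

Fix a centre $(\hat x,\hat p)$, a stored subspace $V$, and $\rho,\kappa>0$ with $\rho\kappa=\sigma^2$. After the two products $A\hat x$ and $A^*\hat p$, we know the biaffine function
$$\begin{aligned}\ell(x,p)&:=\langle p,Ax\rangle-\langle p-\hat p,\mathcal P_{V^\perp}A(x-\hat x)\rangle\\&=\langle p-\hat p,\mathcal P_VA(x-\hat x)\rangle+\langle A^*\hat p,x-\hat x\rangle+\langle p,A\hat x\rangle .\end{aligned}$$
We regularize the corresponding dual objective twice:
$$\vartheta(p)=\max_x\Big\{\ell(x,p)-f(x)-\frac\rho2\|x-\hat x\|^2\Big\}+g^*(-p)+\frac\kappa2\|p-\hat p\|^2 .$$
The maximizer $x_p$ is a proximal point of $f$. Together with $y_p=\nabla g^*(-p)$ it determines $\nabla\vartheta(p)$ without any product. This gradient is Lipschitz continuous with constant $L=\|\mathcal P_VA\|^2/\rho+1/\mu+\kappa$.

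We use Nesterov's estimate [14, Theorem 2]. After gradient evaluations at $p_1=\hat p,\dots,p_I$, his fast gradient method returns $q$ such that, with $\omega_i=\frac{2i}{I(I+1)}$,
$$\vartheta(q)\le\min_p\Big\{\sum_{i=1}^I\omega_i\big[\vartheta(p_i)+\langle\nabla\vartheta(p_i),p-p_i\rangle\big]+\frac{2L}{I(I+1)}\|p-\hat p\|^2\Big\}. \tag{12}$$
Take $I=\lceil2\sqrt{L/\kappa}\rceil$, so that the last coefficient is at most $\kappa/2$. Put $(\bar x,\bar y)=\sum\omega_i(x_{p_i},y_{p_i})$, and test the pair
$$u=\bar x-\hat x,\qquad w=\mathcal P_{V^\perp}(q-\hat p).$$
If the test is passed, the vectors $r=A\bar x-\bar y$ and $\xi=\rho(\hat x-x_q)-A^*w$ are known.

**Proposition 7.** If the test is passed, then for all $x\in\operatorname{dom}f$ and $p\in\mathbb R^m$,
$$F(\bar x,\bar y)-\langle p,r\rangle-\Lambda(x,q)\le c(x,p):=\langle\xi,\hat x-x\rangle+\langle r,\hat p-p\rangle-\frac{\|\xi\|^2}{6\rho}-\frac{\|r\|^2}{6\kappa}. \tag{13}$$

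*Proof.* The bracket in (12) is at most
$$\ell(x_{p_i},p)-\langle p,y_{p_i}\rangle-F(x_{p_i},y_{p_i})-\frac\rho2\|x_{p_i}-\hat x\|^2+\frac\kappa2\|p-\hat p\|^2.$$
With $a=\mathcal P_{V^\perp}Au$ we have $\ell(\bar x,p)-\langle p,\bar y\rangle=\langle\hat p,r\rangle+\langle p-\hat p,r-a\rangle$. Jensen's inequality and minimization over $p$ give
$$\vartheta(q)\le\langle\hat p,r\rangle-F(\bar x,\bar y)-\frac\rho2\|u\|^2-\frac{\|r-a\|^2}{4\kappa}.$$
On the other hand, the function maximized by $x_q$ is $\rho$-strongly concave. Its maximum exceeds its value at $x$ by at least $\frac\rho2\|x-x_q\|^2$. Expanding the squares and using $\|w\|\le\|q-\hat p\|$, we find
$$\vartheta(q)\ge-\Lambda(x,q)+\langle\xi,x-\hat x\rangle+\frac{\|\xi+A^*w\|^2}{2\rho}+\frac\kappa2\|w\|^2.$$
By (4) and $\rho\kappa=\sigma^2$, we have $\rho\|u\|^2\ge\|a\|^2/\kappa$ and $\kappa\|w\|^2\ge\|A^*w\|^2/\rho$. The two estimates for $\vartheta(q)$ now give (13), because
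$$\tfrac14\|r-a\|^2+\tfrac12\|a\|^2\ge\tfrac16\|r\|^2,\qquad \tfrac12\|\xi+A^*w\|^2+\tfrac12\|A^*w\|^2\ge\tfrac14\|\xi\|^2.\qquad ∎$$

### 4.2 Choosing the smoothing parameters

The appropriate ratio of $\rho$ and $\kappa$ is unknown, so we treat all candidates simultaneously. Given $\delta,\epsilon>0$, put $K=\lceil\log_2(2+R\delta/\epsilon)\rceil$. Take an integer $n\ge\max\{N(\delta),(\ln K)^2\}$ and set
$$\sigma=\frac{n\delta}D,\qquad\beta=\frac\delta6,\qquad\gamma=\frac1{6\sqrt n},\qquad s_j=2^{j+1-K}R\quad(j=1,\dots,K).$$
For $\zeta=(x,p)$ define
$$\|\zeta\|_j^2=\frac{\|x\|^2}{D^2}+\frac{\|p\|^2}{s_j^2},\qquad Z_j=\{\zeta:\|x\|\le D,\ \|p\|\le s_j\}.$$
Each scale keeps a point $\zeta_j\in Z_j$ and a counter $h_j$, both initially zero. We also start with $V=\{0\}$. The scheme combines projections onto separating halfspaces [16] with exponential weights [12]. Its scale-dependent averaging is in the spirit of [8]. One *round* consists of the following steps.

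1. Form probability weights $\nu_j\propto e^{-h_j/\gamma}$. Choose $i$ with $\sum_{j\le i}\nu_j\ge\frac12$ and $\sum_{j\ge i}\nu_j\ge\frac12$. Put $s=s_i$ and $b_j=\max\{1,s_j/s\}$.
2. Run the procedure of Subsection 4.1 with
$$\hat\zeta=(\hat x,\hat p)=\frac{\sum_j(\nu_j/b_j)\zeta_j}{\sum_j\nu_j/b_j},\qquad\rho=\frac{\sigma s}D,\qquad\kappa=\frac{\sigma D}s.$$
If the test fails, the round ends.
3. For each $j$, let $d_j$ be the $\|\cdot\|_j$-distance from $\zeta_j$ to the halfspace $\{c\ge\beta s_j\}$. In this norm, project $\zeta_j$ onto the halfspace and then onto $Z_j$. Add $d_j^2$ to $h_j$.

If a passed test has $\xi=0$ and $r=0$, then (13) gives $F(\bar x,\bar y)+\theta(q)\le0$, and we stop with an exact solution. We disregard this case below.

**Proposition 8.** Let $c_1,\dots,c_T$ be the affine functions from $T=2500n$ rounds with passed tests. Then $\min_tc_t(\zeta)<\beta s_j$ for every $j$ and every $\zeta\in Z_j$.

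*Proof.* Consider one such round. Put $G=(D^2\|\xi\|^2+s^2\|r\|^2)^{1/2}$ and
$$\chi_j=\frac{\langle(\xi,r),\zeta_j-\hat\zeta\rangle}{Gb_j}.$$
The choice of $\hat\zeta$ gives $\sum\nu_j\chi_j=0$. From $\|\zeta_j\|_i\le\sqrt2\,b_j$ and $\sum\nu_j/b_j\ge\frac12$ we obtain $\|\hat\zeta\|_i\le2\sqrt2$. Hence $|\chi_j|\le3\sqrt2$.

In the norm dual to $\|\cdot\|_j$, the vector $(\xi,r)$ has length at most $Gb_j$. Therefore
$$d_j\ge\Big(\frac{\beta s_j-c(\zeta_j)}{Gb_j}\Big)_+=\Big(\frac{\beta s}G\min\{1,s_j/s\}+\frac{G}{6\sigma Ds}\cdot\frac1{b_j}+\chi_j\Big)_+ .$$
The numbers $\beta s/G$ and $G/(6\sigma Ds)$ have product $\gamma^2$, so one of them is at least $\gamma$. Let $J=\{j\ge i\}$ if the first one is, and $J=\{j\le i\}$ otherwise. Then
$$d_j\ge\tau_j:=(\gamma\mathbf 1_J(j)+\chi_j)_+,\qquad\tau_j\le6,\qquad\sum\nu_j\tau_j\ge\gamma/2 .$$

For $\gamma/4\le\tau\le6$, concavity gives $1-e^{-\tau^2/\gamma}\ge1-e^{-\tau/4}\ge\tau/8$. Thus $1-e^{-\tau^2/\gamma}\ge(\tau-\gamma/4)/8$ on all of $[0,6]$. The round therefore multiplies $\sum_je^{-h_j/\gamma}$ by at most $1-\gamma/32$. This sum is initially $K$, so at the end
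$$h_j\ge\frac{T\gamma^2}{32}-\gamma\ln K\ge\frac{2500}{1152}-\frac16>2\qquad\forall j.$$

Suppose that some $\zeta\in Z_j$ satisfies $c_t(\zeta)\ge\beta s_j$ for all $t$. Each execution of Step 3 then decreases $\|\zeta_j-\zeta\|_j^2$ by at least $d_j^2$. This gives $h_j\le\|\zeta\|_j^2\le2$, a contradiction. ∎

### 4.3 Recovering a primal-dual solution

**Theorem 9.** Let $\delta,\epsilon>0$ and $K=\lceil\log_2(2+R\delta/\epsilon)\rceil$, and let an integer $n\ge\max\{N(\delta),(\ln K)^2\}$ be given. One can find $x,y,p$ with
$$\|Ax-y\|\le\delta,\qquad f(x)+g(y)+\theta(p)\le\epsilon$$
using $O(n)$ products and
$$O\Big(n+\frac{\|A\|D}\delta+\sqrt{\frac{nR}{\mu\delta}}\Big)$$
evaluations of the proximal mapping of $f$ and of $\nabla g^*$. The constants are absolute.

*Proof.* Given $(x',p')\in Z_K$, the least $j$ with $\|p'\|\le s_j$ satisfies $s_j\le s_1+2\|p'\|$. Proposition 8 then gives $\min_tc_t(x',p')-2\beta\|p'\|\le\beta s_1$. By the minimax theorem for convex-concave functions, there are probability weights $\lambda_t$ with
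$$\max_{(x',p')\in Z_K}\Big\{\sum_t\lambda_tc_t(x',p')-2\beta\|p'\|\Big\}\le\beta s_1.$$
They can be found from the known functions $c_t$ without oracle calls.

Let $(x,y,p)$ be the $\lambda$-average of the triples $(\bar x,\bar y,q)$. Average (13), use convexity, and take the supremum over $x'\in\operatorname{dom}f$ and $\|p'\|\le s_K=2R$. This yields
$$F(x,y)+\theta(p)+2R\big(\|Ax-y\|-2\beta\big)_+\le\beta s_1\le\min\{\epsilon,2R\beta\}.$$
The objective estimate follows. By (3), $F(x,y)+\theta(p)\ge-R\|Ax-y\|$, and hence $\|Ax-y\|\le6\beta=\delta$.

Since $\sigma\ge\sigma_{N(\delta)}$, fewer than $n$ tests fail. There are thus at most $2501n$ rounds. Each uses at most seven products and at most $2\sqrt{L/\kappa}+2$ calls of each oracle, where
$$\sqrt{\frac L\kappa}\le\frac{\|A\|D}{n\delta}+\sqrt{\frac{2R}{\mu n\delta}}+1.\qquad ∎$$

**Remark 10.** For $A\neq0$, the choice $n=\lceil\|A\|D/\delta\rceil$ is admissible whenever $(\ln K)^2\le\|A\|D/\delta$. No test then fails, and both counts are $O(1/\delta)$ for fixed data. For small $\delta$ this covers $\epsilon=R\delta$, which gives (1), and also $\epsilon=e^{-1/\delta}$.

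The term containing $\mu$ carries a factor $\sqrt n$ where [4] has a logarithm. It vanishes for linear constraints $g=\iota_{\{b\}}$. The counts do not include the $O(K)$ vector operations per round, the work with stored vectors, or the computation of $\lambda$.

## 5 Two examples

### 5.1 A linear inverse problem

Discretized blurring operators typically have decaying singular values. Suppose that $\sigma_i\le Ci^{-\alpha}$ with $\alpha>0$. We apply Theorem 5 and optimize $\sigma$ in (9)–(11), using $k(\sigma)\le(C/\sigma)^{1/\alpha}$. With $\delta$ proportional to $\epsilon$, we obtain the following orders for the number of products. They hold uniformly in the dimensions.

| Additional assumption | [4] | [5, 17, 18] | Section 3 |
|---|---|---|---|
| none | $\epsilon^{-1}\ln\frac1\epsilon$ | $\epsilon^{-1}$ | $\epsilon^{-1/(1+\alpha)}$, super-optimal |
| $f$ strongly convex | $\epsilon^{-1/2}\ln\frac1\epsilon$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/(2+2\alpha)}$, super-optimal |
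| $g$ smooth | $\epsilon^{-1/2}\ln\frac1\epsilon$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/(2+2\alpha)}$ |
| both | $\ln\frac1\epsilon$ | $\ln\frac1\epsilon$ | $\ln\frac1\epsilon\big/\ln\ln\frac1\epsilon$ |

### 5.2 A worst-case problem

The following construction is the classical resisting-oracle argument for linear equations (see [13, 15]). We include it to keep track of the singular values.

**Theorem 11.** Let $\bar\sigma_1\ge\bar\sigma_2\ge\dots\ge0$, $D>0$ and $\mathcal H=\mathbb R^m$ with $m\ge2T+2$. Consider a deterministic method that knows $f$ and $g$ and uses at most $T$ products. There is a problem satisfying the standing assumptions, with $f=\iota_{\{\|x\|\le D\}}$, $g=\iota_{\{b\}}$ and $\sigma_i\le\bar\sigma_i$ for all $i$, on which its output $x$ obeys
$$\|Ax-b\|\ge\frac{D\bar\sigma_{T+1}}{2(T+1)}.$$
Consequently, guaranteeing a residual of at most $\delta$ requires
$$T\ge\tfrac12\min\{n:D\bar\sigma_n\le n\delta\}-1.$$

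*Proof.* We may assume that exactly $T$ products are used. Put $l=T+1$ and $\sigma=\bar\sigma_l$. Fix a unit vector $v_1$ and let $b=\frac{\sigma D}{2\sqrt l}v_1$.

On receiving the $t$-th query, choose unit vectors $u_t\perp u_1,\dots,u_{t-1}$ and $v_{t+1}\perp v_1,\dots,v_t$, both orthogonal to all query vectors received so far. Answer according to
$$A_t=\frac\sigma2\sum_{i\le t}(v_i-v_{i+1})u_i^{\mathsf T}.$$
Finally, choose a unit vector $u_l$ orthogonal to the earlier $u_i$, to all queries and to the output $x$. Put $v_{l+1}=0$ and $A=A_l$. The terms with $i>t$ and their adjoints annihilate the $t$-th query, so all answers agree with $A$.

The matrix $A$ has rank at most $l$ and norm at most $\sigma$, whence $\sigma_i\le\bar\sigma_i$ for all $i$. The point $x^*=\frac D{\sqrt l}\sum u_i$ has norm $D$ and solves $Ax^*=b$. For the unit vector $v=l^{-1/2}\sum_{i\le l}v_i$, the vector $A^*v$ is a multiple of $u_l$. Therefore
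$$\|Ax-b\|\ge\langle v,b-Ax\rangle=\langle v,b\rangle=\frac{\sigma D}{2l}.$$
If this is at most $\delta$, then $D\bar\sigma_{2l}\le2l\delta$, which gives the last claim. ∎

**Remark 12.** The same construction applies to the first two special cases. With $g=\frac1{2\kappa}\|\cdot-b\|^2$ it gives an objective error of at least $\sigma^2D^2/(8\kappa l^2)$. If instead $\frac\rho2\|\cdot\|^2$ is added to $f$, then
$$p^*=\frac{2\rho D}{\sigma\sqrt l}\sum_{i\le l}(l+1-i)v_i$$
satisfies $A^*p^*=\rho x^*$ for $\sigma>0$, and is thus a dual solution. For $D=\sigma R/(2\rho l)$ we have $\|p^*\|\le R$, and the residual is at least $\sigma^2R/(4\rho l^2)$. Hence (10), and also (9) when the admitted radius is at least $\bar\sigma_1R/\rho$, are optimal up to absolute constants and their additive doubly logarithmic terms.

## 6 Conclusions

Measured in products with $A$ and $A^*$, finding a super-optimal pair with residual $\delta$ for $(P)$ has the same deterministic worst-case complexity as solving a linear equation, namely $\Theta(N(\delta))$. This holds under every prescribed decay of the singular values and without a dual solution. Restarting gives corresponding improvements for strongly convex $f$ and for smooth $g$. With only the oracles of double smoothing, the same order of products is attained up to an additive term that is the square of a double logarithm of the objective accuracy.

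## References

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, S. Roy. Level-set methods for convex optimization. *Math. Program.* 174, 2019.

[2] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[3] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.

[4] R. I. Boţ, C. Hendrich. On the acceleration of the double smoothing technique for unconstrained convex optimization problems. arXiv:1205.0721, 2012.

[5] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[6] Q. Deng, G. Lan, Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

[7] O. Devolder, F. Glineur, Yu. Nesterov. Double smoothing technique for large-scale linearly constrained convex optimization. *SIAM J. Optim.* 22, 2012.

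[8] T. van Erven, W. M. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.

[9] G. Golub, W. Kahan. Calculating the singular values and pseudo-inverse of a matrix. *SIAM J. Numer. Anal.* 2, 1965.

[10] Z. Harchaoui, A. Juditsky, A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. *Math. Program.* 152, 2015.

[11] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

[12] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.* 108, 1994.

[13] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[14] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[15] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

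[16] M. V. Solodov, B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.* 6, 1999.

[17] Q. Tran-Dinh. A unified convergence rate analysis of the accelerated smoothed gap reduction algorithm. arXiv:2104.01314, 2021.

[18] Q. Tran-Dinh, O. Fercoq, V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM J. Optim.* 28, 2018.

[19] H. Zhang, L. Chen, J. Xu, J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.
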